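# A Dvoretzky–Kiefer–Wolfowitz inequality for the tail dependence function

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence bands for a bivariate tail dependence function $l$ are usually calibrated by resampling, because the limit law of its rank-based estimator depends on $l$. We show that one table of critical values serves for every $l$. For independent, identically distributed data with continuous margins, we bound in finite samples the largest error, over the unit sphere of the maximum norm, of the estimator based on $m$ upper order statistics. Apart from explicit bias, rounding and remainder terms, the bound is $8e^{-2m\varepsilon^2}$. The exponent is the one in Massart's inequality, and no estimator computed from the same censored ranks can improve it. The resulting band needs no smoothness. It is asymptotically valid for fixed $m$ whenever $l$ exists, and for growing $m$ when the bias is negligible. In these two limits we also obtain bounds on the whole unit square.

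*AMS subject classifications:* 62G32; 62G15; 60E15

*Keywords:* Confidence band; Extremes; Martingale; Ranks; Tail dependence function

## 1. Introduction

Let $(X_i^{(1)},X_i^{(2)})$, $1\le i\le n$, be independent random vectors whose common distribution $F$ has continuous margins $F_1,F_2$. Write $U_i=1-F_1(X_i^{(1)})$ and $V_i=1-F_2(X_i^{(2)})$, and let $C$ be the distribution function of $(U_i,V_i)$. The tail dependence function is

$$l(x)=\lim_{t\downarrow0}t^{-1}P(U_1\le tx_1\ \text{or}\ V_1\le tx_2),\qquad x=(x_1,x_2)\in[0,\infty)^2. \tag{1.1}$$

Put $R(x)=x_1+x_2-l(x)$. Both $l$ and $R$ are nondecreasing and homogeneous of degree one, and $0\le R(x)\le x_1\wedge x_2$.

Let $U_{(j)}$ and $V_{(k)}$ be the increasing order statistics, with $U_{(0)}=V_{(0)}=0$, and set

$$N(j,k)=\#\{i:U_i\le U_{(j)},\ V_i\le V_{(k)}\}.$$

For $1\le m<n$, the tail empirical distribution function of Huang [12] is

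$$\hat l_n(x)=\frac{j+k-N(j,k)}m,\qquad j=\lfloor mx_1\rfloor,\quad k=\lfloor mx_2\rfloor. \tag{1.2}$$

For smooth $l$ and negligible bias, $\sqrt m(\hat l_n-l)$ has a Gaussian limit that involves $l$ and its partial derivatives. Peng and Qi [16] pointed out that a separate table for each $l$ is out of reach, and they calibrated a band along the unit circle by the bootstrap. Multiplier methods were developed by Bücher and Dette [4], nonsmooth $l$ was treated by Bücher, Segers and Volgushev [5], and high-dimensional versions are given by Bücher et al. [3]. All of these results let $m$ grow.

Finite-sample bounds begin with Goix, Sabourin and Clémençon [11]. They bound the error on a cube, in any dimension, by a bias term plus an unspecified multiple of $\sqrt{m^{-1}\log(1/\delta)}$, with probability at least $1-\delta$. Refinements and related bounds appear in [6,10,13]. To our knowledge, the optimal constant in such a bound has not been identified.

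The remark of Peng and Qi suggests a question: *is there a single table that is valid for all $l$ and is not wasteful?* For a univariate distribution function the model answer is the bound $2e^{-2m\varepsilon^2}$ of Dvoretzky, Kiefer and Wolfowitz [8] and Massart [14]. It is not obvious that this exponent can survive here. If the margins are known, the empirical estimator of $l(1,1)$ has asymptotic variance $l(1,1)/m$, which can be $2/m$. That allows an exponent of only $m\varepsilon^2/4$, so any proof that treats ranking as an additional error loses at least a factor of eight. Ranking is known to reduce the asymptotic variance [2], and we need a uniform, finite-sample form of that effect.

In this paper we show that Massart's exponent does survive. The reason is homogeneity, which traps the error of $\hat l_n$ between two processes, each involving only one margin. We control these processes by martingales. Section 2 states the results and Section 3 gives the table. Section 4 contains the proofs, with the probabilistic lemmas deferred to the Appendix.

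## 2. Main results

Write $|x|=x_1\vee x_2$, $S=\{x\in[0,1]^2:|x|=1\}$ and $\chi=R(1,1)$. By homogeneity, $l$ is determined by its values on $S$. For $\lambda>1$ define

$$b_n(\lambda)=\frac nm\sup\Big\{|C(u,v)-R(u,v)|:0\le u,v\le 1\wedge\frac{\lambda m}n\Big\},\qquad g(\lambda)=\log\lambda-1+\frac1\lambda>0 .$$

Thus $b_n(\lambda)$ is the usual bias on $[0,\lambda]^2$.

**Theorem 2.1.** *Let $F$ have continuous margins and let $l$ be any tail dependence function. Let $1\le m<n$, $0<\varepsilon<1$ and $\lambda>1$, and put*

$$\kappa=\chi+\varepsilon+\frac1m+\lambda b_n(\lambda),\qquad \sigma^2=\max_{0\le w\le\kappa}w(1-w)\le\frac14 .$$

*Then*

$$P\Big(\sup_{S}|\hat l_n-l|>\varepsilon+\frac2m+\lambda b_n(\lambda)\Big)\le 8\exp\Big\{-\frac{m\varepsilon^2}{2\sigma^2}\Big\}+4e^{-m\varepsilon g(\lambda)}. \tag{2.1}$$

The first term on the right is at most $8e^{-2m\varepsilon^2}$. The second is the price of localizing the bias. It tends to zero if $\varepsilon=t/\sqrt m$ and $m\to\infty$, or if $\lambda\to\infty$. Since $g(20)>2$, the choice $\lambda=20$ bounds the whole right-hand side by $12e^{-2m\varepsilon^2}$.

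We consider two regimes as $n\to\infty$:

**(A)** (1.1) holds and $m$ is fixed.

**(B)** (1.1) holds, $m\to\infty$, $m/n\to0$ and $\sqrt m\,b_n(2)\to0$.

Regime (B) follows from the second-order and undersmoothing conditions of [16], without their differentiability assumptions. Regime (A) needs no second-order condition. For other tail problems, inference with a fixed number of order statistics was advocated by Müller and Wang [15].

**Corollary 2.2.** *Let $0<\alpha<1$ and $c_\alpha=\{\frac12\log(8/(1-\alpha))\}^{1/2}$. Under (A) or (B), the probability that*

$$\big|\,l(x)-|x|\,\hat l_n(x/|x|)\big|\le|x|\Big(\frac{c_\alpha}{\sqrt m}+\frac2m\Big)\quad\text{for all }x\in[0,\infty)^2\setminus\{0\} \tag{2.2}$$

*has lower limit at least $\alpha$. Under (B) with $\chi>0$, the same holds after $c_\alpha$ is multiplied by $2\{\hat w(1-\hat w)\}^{1/2}$, where $\hat w=\min\{N(m,m)/m,1/2\}$.*

The next theorem shows that the exponent cannot be improved by changing the estimator. Let $\Phi$ be the standard normal distribution function.

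**Theorem 2.3.** *There are distributions $F^{(q)}$, $0<q<1$, with continuous margins, with $\chi=q$, and with $b_n(\lambda)=0$ whenever $\lambda m/n\le1/2$, for which the following holds. Let $m\to\infty$ and $n\ge2m$. Let $T_n$ be any function of the restriction of $\hat l_n$ to $[0,1]^2$. Then for all $q_0\in(0,1)$ and $\eta,t>0$,*

$$\liminf_{n\to\infty}\sup_{|q-q_0|\le\eta}P_q\big(\sqrt m\,|T_n-l(1,1)|>t\big)\ge2\Big\{1-\Phi\Big(\frac t{\sqrt{q_0(1-q_0)}}\Big)\Big\}.$$

Taking $q_0=1/2$ and letting $t\to\infty$ shows that the constant $2$ in $e^{-2m\varepsilon^2}$ is optimal. More generally, the variance factor $\sigma^2$ in (2.1) is asymptotically optimal at every $\chi\in(0,1/2]$. On the exponential scale, the worst case for estimating the whole function $l$ is therefore no harder than estimating one Bernoulli probability from $m$ trials.

Our last theorem leaves the set $S$. Call $K\subset[0,1]^2$ *decreasing* if $(x_1-x_1')(x_2-x_2')\le0$ for all $x,x'\in K$. Examples are $S$ and the arc $\{(\cos\theta,\sin\theta):0\le\theta\le\pi/2\}$, endpoints included.

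**Theorem 2.4.** (i) *Under (A), for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}P\Big(\sup_{[0,1]^2}|\hat l_n-l|>\varepsilon+\frac3m\Big)\le4e\cdot e^{-2m\varepsilon^2}.$$

(ii) *Under (B), for every $t>0$ and every compact $K\subset[0,1]^2$,*

$$\limsup_{n\to\infty}P\Big(\sqrt m\sup_K|\hat l_n-l|>t\Big)\le8e^{-2t^2}.$$

*If $K$ is decreasing, $8$ may be replaced by $4$.*

**Remark 1.** The estimator with threshold $m'\le m$ has error $(m/m')(\hat l_n-l)(m'x/m)$ at $x$. The bounds on the square therefore hold simultaneously over all smaller thresholds. In particular they cover any data-dependent choice of $m'\in[m/2,m]$, with the leading term of the width inflated by at most $\sqrt2$.

**Remark 2.** If $C\ge R$ on $[0,1]^2$, one side needs neither a bias term nor a remainder. For all $1\le m<n$ and $0<\varepsilon<1$,

$$P\Big(\sup_S(\hat l_n-l)>\varepsilon+\frac1m\Big)\le4e^{-2m\varepsilon^2}. \tag{2.3}$$

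The condition holds for every bivariate extreme value distribution. Both claims are proved in Section 4.

## 3. Critical values

Table 1 lists $\{\frac12\log(c/(1-\alpha))\}^{1/2}$ for the constants $c$ obtained above. The half-width of a band is the entry divided by $\sqrt m$, plus the rounding term where one appears. The last row is $\frac12\Phi^{-1}((1+\alpha)/2)$. By Theorem 2.3, no universal band of fixed width that uses the same ranks and includes the point $(1,1)$ can asymptotically go below it.

**Table 1.** Universal critical values.

| Setting | $c$ | $\alpha=0.90$ | $0.95$ | $0.99$ |
|---|---|---|---|---|
| Univariate distribution function [14] | $2$ | 1.224 | 1.358 | 1.628 |
| Arc or $S$, under (B) | $4$ | 1.358 | 1.480 | 1.731 |
| $S$ under (A); square under (B) | $8$ | 1.480 | 1.593 | 1.828 |
| Square, under (A) | $4e$ | 1.531 | 1.640 | 1.870 |
| Lower bound | – | 0.822 | 0.980 | 1.288 |

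The second row bounds, for every $l$, the limiting quantile that the bootstrap of [16] estimates. The ratio of each row to the last tends to one as $\alpha\to1$.

Some limits of these results should be stated. The prefactors are not claimed to be optimal, nor is the exponent on the arc or for a given $\chi>1/2$. The finite-sample inequality is proved on $S$, while the bounds on the square are limits in $n$. For a particular $l$, a bootstrap band can be narrower than the universal one.

## 4. Proofs

We use two elementary facts throughout. With $j,k$ as in (1.2),

$$m\{\hat l_n(x)-l(x)\}=R(j,k)-N(j,k)-\{l(mx)-l(j,k)\}, \tag{4.1}$$

and the last bracket lies in $[0,2]$ in general and in $[0,1]$ for $x\in S$. Also, by monotonicity and homogeneity, for all $u,v>0$,

$$\Big(\frac ju\wedge\frac kv\Big)R(u,v)\le R(j,k)\le\Big(\frac ju\vee\frac kv\Big)R(u,v). \tag{4.2}$$

**Proof of Theorem 2.1.** Put

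$$\beta=\lambda b_n(\lambda),\qquad s=m\varepsilon+1,\qquad r=\lfloor s\rfloor,\qquad \delta=\exp\{-m\varepsilon^2/(2\sigma^2)\}.$$

Let $\Omega$ be the event that $U_{(m+1)}\vee V_{(m+1)}\le\lambda m/n$ and that $U_{(k)}\wedge V_{(k)}\ge k/(\lambda n)$ for all $m\varepsilon<k\le m$. Lemma A.1 gives $P(\Omega^c)\le4e^{-m\varepsilon g(\lambda)}$. By (4.1) and the symmetry between the coordinates, it suffices to prove

$$P\Big(\Omega\cap\Big\{\max_{k\le m}|N(m,k)-R(m,k)|>m\beta+s\Big\}\Big)\le4\delta. \tag{4.3}$$

Write $u=U_{(m+1)}$, and for $0<v\le1$ define

$$N_1(v)=\#\{i:U_i<u,\ V_i\le v\},\qquad N_0(v)=\#\{i:U_i>u,\ V_i\le v\},$$

$$G(v)=\frac{C(u,v)}u,\qquad p(v)=\frac{C(u,v)}v .$$

Given $u$, the values $V_i$ with $U_i<u$ and those with $U_i>u$ form two independent samples, of sizes $m$ and $n-m-1$. Their distribution functions are $G(v)$ and $\{v-C(u,v)\}/(1-u)$, and both are continuous. Almost surely, for all $v$, $p(v)=0$ implies $N_1(v)=0$ and $p(v)=1$ implies $N_0(v)=0$.

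With $(a)_r=a(a-1)\cdots(a-r+1)$ and $0/0=0$, set

$$M^+(v)=\frac{(N_1(v))_r}{(N_0(v)+r)_r}\Big(\frac{1-p(v)}{p(v)}\Big)^r,\qquad M^-(v)=\frac{(N_0(v))_r}{(N_1(v)+r)_r}\Big(\frac{p(v)}{1-p(v)}\Big)^r .$$

Lemmas A.2 and A.3 show that, for each choice of sign,

$$P\Big(\sup_{v:\,G(v)\le\kappa-\varepsilon}\pm\{N_1(v)/m-G(v)\}>\varepsilon\Big)\le\delta, \tag{4.4}$$

$$P\Big(\sup_{0<v<1}M^\pm(v)\ge1/\delta\Big)\le\delta. \tag{4.5}$$

We show that the event in (4.3) forces one of these four events.

Suppose that $\Omega$ occurs and that $|N(m,k)-R(m,k)|>m\beta+s$ for some $k\le m$. Both $N(m,k)$ and $R(m,k)$ lie in $[0,k]$, so $k>m\varepsilon$. Put

$$v=V_{(k)},\qquad N=N(m,k)=N_1(v),\qquad L=N_1(v)+N_0(v),\qquad p=p(v).$$

Only the observation with $U_i=u$ is left out of the two samples, so $L\in\{k-1,k\}$. On $\Omega$ we have $m/u\le\lambda n$, $k/v\le\lambda n$ and $|C(u,v)-R(u,v)|\le mb_n(\lambda)/n$. Hence (4.2) gives

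$$\min\{mG(v),kp\}-m\beta\le R(m,k)\le\max\{mG(v),kp\}+m\beta. \tag{4.6}$$

For $0<h<L+1$ let $\phi(h)=\log\{h/(L+1-h)\}$. Since $L\le m$,

$$\phi'(h)\ge\frac1h+\frac1{m+1-h}\ge\frac1{(m+1)\sigma^2}\qquad\text{if also }h\le m\kappa. \tag{4.7}$$

Next, $\sum_{i=1}^r(s-i)\ge s(s-1)/2$, and $s\ge(m+1)\varepsilon$ because $\varepsilon<1$. Therefore

$$\sum_{i=1}^r\frac{s-i}{(m+1)\sigma^2}\ge\frac{m\varepsilon^2}{2\sigma^2}=\log\frac1\delta. \tag{4.8}$$

Put $h_0=(L+1)p$. Then $kp\le h_0\le kp+1$, and $\phi(h_0)=\log\{p/(1-p)\}$ when $0<p<1$.

*Case 1: $N>R(m,k)+m\beta+s$.* Let $\mu=\min\{mG(v),kp\}$. By (4.6), $N>\mu+s$ and $\mu\le m(\chi+\beta)$.

If $\mu=mG(v)$, then $G(v)\le\kappa-\varepsilon$ and the event in (4.4) with the plus sign occurs.

If $\mu=kp$, then $0<N\le k$ forces $0<p<1$. For $1\le i\le r$ we have

$$L\ge N-i+1>h_0+s-i,\qquad h_0+s-i\le kp+s\le m\kappa .$$

Hence (4.7) and (4.8) give

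$$\log M^+(v)=\sum_{i=1}^r\{\phi(N-i+1)-\phi(h_0)\}\ge\sum_{i=1}^r\{\phi(h_0+s-i)-\phi(h_0)\}\ge\log\frac1\delta .$$

*Case 2: $N<R(m,k)-m\beta-s$.* Now $N+s<m\chi$, and (4.6) gives $N+s<\max\{mG(v),kp\}$.

If $N+s<mG(v)$, choose $v'\le v$ with $mG(v')=N+s$. Then $G(v')\le\chi$ and $mG(v')-N_1(v')\ge s$. So the event in (4.4) with the minus sign occurs.

If $N+s<kp$, then $p>0$. Also $p<1$, since otherwise $N=L\ge k-1$. Thus $N+s<h_0<L+1$ and $N+s\le m\kappa$. Again by (4.7) and (4.8),

$$\log M^-(v)=\sum_{i=1}^r\{\phi(h_0)-\phi(N+i)\}\ge\sum_{i=1}^r\{\phi(N+s)-\phi(N+i)\}\ge\log\frac1\delta .$$

This proves (4.3). □

**Proof of Remark 2.** If $C\ge R$, the right-hand inequality in (4.6) holds with $\beta=0$, whether or not $\Omega$ occurs. Case 2 uses only that inequality and two of the four events. Applying it to both edges of $S$ and using (4.1) gives (2.3).

For an extreme value distribution, let $u=1-e^{-a}$ and $v=1-e^{-b}$ with $a\ge b>0$, the other order being symmetric. Then $v/u\ge b/a$ and $l(1,b/a)\ge1$. By concavity of $1-e^{-z}$,

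$$u+v-C(u,v)=1-e^{-a\,l(1,b/a)}\le u\,l(1,b/a)\le u\,l(1,v/u)=l(u,v).$$

Hence $C\ge R$. □

**Proof of Corollary 2.2.** By homogeneity, (2.2) is the event $\sup_S|\hat l_n-l|\le c_\alpha/\sqrt m+2/m$. By (4.1) it always occurs if $c_\alpha\ge\sqrt m$, so assume otherwise.

Under (A), the convergence in (1.1) is locally uniform by monotonicity, so $b_n(\lambda)\to0$ for each $\lambda$. Apply (2.1) with $\varepsilon<c_\alpha/\sqrt m$. Then let $n\to\infty$, $\lambda\to\infty$ and $\varepsilon\uparrow c_\alpha/\sqrt m$, in that order.

Under (B), take $\lambda=2$ and $\varepsilon=t'/\sqrt m$, and let $t'\uparrow t$ after $n\to\infty$. This gives

$$\limsup_{n\to\infty} P\Big(\sqrt m\sup_S|\hat l_n-l|>t\Big)\le8e^{-2t^2}.$$

If $\chi>0$, the same argument gives the bound $8\exp\{-t^2/(2w(1-w))\}$ with $w=\chi\wedge\frac12$. Since $\hat w\to w$ in probability, both assertions follow. □

**Proof of Theorem 2.3.** Let $U$ be uniform on $(0,1)$ and let $\xi$ be an independent Bernoulli$(q)$ variable. Set $V=qU$ if $\xi=1$, and $V=1-(1-q)U$ if $\xi=0$. Then $V$ is uniform, and $C(u,v)=\min(qu,v)$ on $[0,1/2]^2$. Let $F^{(q)}$ be the law of $(1-U,1-V)$. It has $R(x)=\min(qx_1,x_2)$, so $\chi=q$ and the bias vanishes as claimed.

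List the labels as $\xi_1,\xi_2,\dots$ in increasing order of $U$. They are independent Bernoulli$(q)$ variables. In increasing order of $V$, the observations labelled $1$ come first and keep their order. Those labelled $0$ follow in reverse order. An observation labelled $0$ among the first $m$ therefore has $V$-rank at least $n-m+1>m$. Hence

$$N(j,k)=\min(\xi_1+\dots+\xi_j,\ k),\qquad j,k\le m .$$

So $T_n$ is a function of $m$ Bernoulli trials, and it estimates $l(1,1)=2-q$. The assertion is the local asymptotic minimax theorem [21, Theorem 8.11] for the Bernoulli model, with loss $I(|z|>t)$. □

**Proof of Theorem 2.4.** Under (1.1) there is a measure $\Lambda$ on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ with Lebesgue margins and $\Lambda([0,x_1]\times[0,x_2])=R(x)$. It satisfies $\Lambda(aA)=a\Lambda(A)$ for $a>0$.

(i) The point processes $\{(nU_i,nV_i)\}$ converge weakly to a Poisson process with intensity $\Lambda$ [19, Proposition 3.21]. In the limit, the finite values of each coordinate are almost surely distinct. The finite array $\{N(j,k):j,k\le m\}$ thus converges in law to the corresponding array of the Poisson process, which we denote in the same way.

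Let $\Gamma_1<\Gamma_2<\cdots$ be the finite first coordinates of the Poisson points. Let $Z_1,Z_2,\dots$ be the second coordinates of the same points, and put

$$\Xi_j(y)=\sum_{i\le j}I(Z_i\le y)-j\,\frac{R(\Gamma_j,y)}{\Gamma_j},\qquad 0<y<\infty .$$

Define $\Gamma_k'$ and $\Xi_k'$ in the same way with the coordinates interchanged. By (4.2) with $(u,v)=(\Gamma_j,\Gamma_k')$, the difference $N(j,k)-R(j,k)$ lies between $\Xi_j(\Gamma_k')$ and $\Xi_k'(\Gamma_j)$. Lemma A.4, applied to both coordinates and both signs, gives

$$P\Big(\max_{j,k\le m}|N(j,k)-R(j,k)|>m\varepsilon+1\Big)\le4e\cdot e^{-2m\varepsilon^2}.$$

Now use (4.1).

(ii) For $y\in[0,2]^2$ define

$$W_{n0}(y)=\sqrt m\Big\{\frac1m\sum_{i=1}^n I\Big(U_i\le\frac{my_1}n,\ V_i\le\frac{my_2}n\Big)-R(y)\Big\},$$

$$W_{n1}(y_1)=\sqrt m\Big\{\frac1m\sum_{i=1}^n I\Big(U_i\le\frac{my_1}n\Big)-y_1\Big\},$$

and define $W_{n2}(y_2)$ likewise. Under (B) these tail empirical processes converge jointly, in the supremum norm, to continuous Gaussian processes $W_0,W_1,W_2$. The limits are the values of a white noise with control measure $\Lambda$ on the rectangle $[0,y_1]\times[0,y_2]$ and on the two marginal strips. No smoothness of $l$ is needed for this; see [9] or [4, Lemma 2.1].

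For $i=1,2$ put

$$B_{ni}(y)=W_{n0}(y)-\frac{R(y)}{y_i}W_{ni}(y_i),\qquad B_i(y)=W_0(y)-\frac{R(y)}{y_i}W_i(y_i),$$

with value $0$ if $y_i=0$. Since $R(y)/y_i\le1$ and $W_i(0)=0$, the pair $(B_{n1},B_{n2})$ converges weakly to the continuous pair $(B_1,B_2)$.

For $x\in[0,1]^2$ take $y=(n/m)(U_{(j)},V_{(k)})$, with $j,k$ as in (1.2). Then $y-x\to0$ uniformly in probability. If $j,k\ge1$, then

$$B_{n1}(y)=\frac{N(j,k)-jR(y)/y_1}{\sqrt m},\qquad B_{n2}(y)=\frac{N(j,k)-kR(y)/y_2}{\sqrt m}.$$

By (4.2), $\{N(j,k)-R(j,k)\}/\sqrt m$ lies between these two numbers. It vanishes if $jk=0$. Together with (4.1), this yields

$$\limsup_{n\to\infty} P\Big(\sqrt m\sup_K|\hat l_n-l|>t\Big)\le\sum_{i=1}^2P\Big(\sup_K|B_i|\ge t\Big).$$

Lemma A.5, the symmetry of $B_i$ and continuity of the bounds in $t$ complete the proof. □

## Appendix

The first two lemmas are consequences of known inequalities. Lemmas A.1–A.3 use the notation of the proof of Theorem 2.1.

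**Lemma A.1.** $P(\Omega^c)\le4e^{-m\varepsilon g(\lambda)}$.

**Proof.** Let $E_n$ be the empirical distribution function of $n$ independent uniform variables. Wellner [22, Lemma 1] shows that

$$P\Big(\sup_{a\le t\le1}E_n(t)/t\ge\lambda\Big)\le e^{-na\lambda g(\lambda)}.$$

If $U_{(k)}<k/(\lambda n)$ for some $k>m\varepsilon$, then $E_n(t)\ge\lambda t$ at $t=k/(\lambda n)\ge m\varepsilon/(\lambda n)$. This has probability at most $e^{-m\varepsilon g(\lambda)}$.

By Chernoff's bound, $P(U_{(m+1)}>\lambda m/n)\le e^{-m(\lambda-1-\log\lambda)}$. This is at most $e^{-mg(\lambda)}$ because $\lambda-1/\lambda\ge2\log\lambda$. The same two bounds hold for $V$. □

**Lemma A.2.** *Inequality (4.4) holds.*

**Proof.** Let $\mathrm{kl}(a\|b)$ be the Kullback–Leibler divergence between Bernoulli laws. We use the following form of Reeve [18, Theorem 1]. Let $\hat G$ be the empirical distribution function of $m$ independent observations from $G$, and let $J$ be an interval. Suppose that $\mathrm{kl}(G(v)+\varepsilon\|G(v))\ge z$ for every $v\in J$ with $G(v)+\varepsilon\le1$. Then $P(\sup_J(\hat G-G)>\varepsilon)\le e^{-mz}$.

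If $a,b\in[0,\kappa\wedge1]$ and $|a-b|=\varepsilon$, then

$$\mathrm{kl}(a\|b)=\int_b^a\frac{a-w}{w(1-w)}\,dw\ge\frac{\varepsilon^2}{2\sigma^2}.$$

Conditionally on $u$, apply Reeve's theorem with $J=\{v:G(v)\le\kappa-\varepsilon\}$. For the minus sign apply it to the reflected sample, using $\mathrm{kl}(1-a\|1-b)=\mathrm{kl}(a\|b)$. □

The variable $M^\pm(v)$ is the ratio of two binomial probabilities, at $N_1(v)\mp r$ and at $N_1(v)$. For $r=1$ and constant $p$, it is the type of supermartingale used by Barber and Candès [1]. Reverse martingales also underlie the proof in [18]. What matters here is that $p(v)$ may vary arbitrarily, and that the Beta law of $u$ cancels the terminal value exactly.

**Lemma A.3.** *For every copula $C$ and every integer $r\ge1$, the processes $M^\pm$ are nonnegative reverse supermartingales with $EM^\pm(1)\le1$. Consequently (4.5) holds.*

**Proof.** If $Y$ is binomial with parameters $a$ and $\theta$, then

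$$E(Y)_r=\theta^r(a)_r,\qquad E\frac{\theta^r}{(Y+r)_r}=\frac{P(\mathrm{Bin}(a+r,\theta)\ge r)}{(a+r)_r}\le\frac1{(a+r)_r}. \tag{A.1}$$

Let $\mathcal F_v$ be generated by $u$ and the counts $N_0(w),N_1(w)$ for $w\ge v$. Write $a_1(v)=C(u,v)$ and $a_0(v)=v-C(u,v)$. For $v'<v$, given $\mathcal F_v$, the counts $N_i(v')$, $i=0,1$, are independent and binomial with parameters $N_i(v)$ and $a_i(v')/a_i(v)$. Now

$$M^+(v)=\frac{(N_1(v))_r}{a_1(v)^r}\cdot\frac{a_0(v)^r}{(N_0(v)+r)_r}.$$

Applying (A.1) to each factor gives $E\{M^+(v')\mid\mathcal F_v\}\le M^+(v)$. If some $a_i$ vanishes, the corresponding factor is zero and the inequality remains true.

Put $n'=n-m-1$. At $v=1$ we have $N_1=m$, $N_0=n'$ and $p=u$, and $u$ has the Beta$(m+1,n'+1)$ law. For $r\le m$,

$$EM^+(1)=\frac{(m)_r}{(n'+r)_r}\cdot\frac{\Gamma(m+1-r)\,\Gamma(n'+1+r)}{\Gamma(m+1)\,\Gamma(n'+1)}=1.$$

For $r>m$ we have $M^+(1)=0$. The argument for $M^-$ interchanges the two samples.

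The paths are almost surely right-continuous on $(0,1)$. The maximal inequality for nonnegative supermartingales, applied along rational $v$, gives (4.5). □

The last two lemmas use the notation of the proof of Theorem 2.4.

**Lemma A.4.** *For each choice of sign,*

$$P\Big(\max_{j\le m}\sup_{y>0}\pm\Xi_j(y)>m\varepsilon+1\Big)\le e\cdot e^{-2m\varepsilon^2}.$$

**Proof.** By homogeneity of $\Lambda$, we can write $Z_i=\Gamma_iY_i$. Here the $Y_i$ are independent, identically distributed in $(0,\infty]$ and independent of the $\Gamma_i$. Moreover

$$R(a,y)=\int_0^aP(Y_1\le y/w)\,dw .$$

Put $\gamma_j=\Gamma_j/\Gamma_1$ and $\mathcal G_j=\sigma(\gamma_i,Y_i:i\le j)$. The ratios $\Gamma_j/\Gamma_{j+1}$ are independent, with distribution functions $w^j$ on $[0,1]$. Given $\mathcal G_j$, the variable $\gamma_{j+1}$ therefore has density $j\gamma_j^jw^{-j-1}$ on $(\gamma_j,\infty)$.

Fix $\rho>0$. Integration by parts gives

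$$\begin{aligned}
P(\gamma_{j+1}Y_{j+1}\le\rho\mid\mathcal G_j)&=j\gamma_j^j\int_{\gamma_j}^\infty\frac{\partial R(w,\rho)}{\partial w}\,w^{-j-1}\,dw\\
&=(j+1)E\Big\{\frac{R(\gamma_{j+1},\rho)}{\gamma_{j+1}}\,\Big|\,\mathcal G_j\Big\}-j\,\frac{R(\gamma_j,\rho)}{\gamma_j}.
\end{aligned}$$

Thus

$$\Xi_j(\rho\Gamma_1)=\sum_{i\le j}I(\gamma_iY_i\le\rho)-jR(\gamma_j,\rho)/\gamma_j$$

is a $(\mathcal G_j)$-martingale. Taking the supremum over rational $\rho$ shows that $D_j=\sup_y\pm\Xi_j(y)$ is a submartingale.

Given $\Gamma_m$, the unordered values $Z_1,\dots,Z_{m-1}$ form a sample from the distribution function $R(\Gamma_m,\cdot)/\Gamma_m$, possibly with mass at infinity. The $m$th point changes $\Xi_m$ by at most one. The one-sided Massart inequality holds at all levels by [18, Corollary 2], so

$$P(D_m>1+mw)\le e^{-2mw^2},\qquad w\ge0 .$$

With $\theta=4m\varepsilon$, it follows that $P(D_m>1+mw)\le e^{-2m\varepsilon^2-\theta(w-\varepsilon)}$ for all real $w$.

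We finish with a standard truncation device (cf. [17]). Doob's inequality for the submartingale $\{(D_j-1)/m-\varepsilon+1/\theta\}_+$ gives

$$P\Big(\max_{j\le m}D_j>1+m\varepsilon\Big)\le\theta\int_{\varepsilon-1/\theta}^\infty e^{-2m\varepsilon^2-\theta(w-\varepsilon)}\,dw=e\cdot e^{-2m\varepsilon^2}.\qquad\square$$

**Lemma A.5.** *For $i=1,2$ and $t>0$ we have $P(\sup_{[0,1]^2}B_i>t)\le2e^{-2t^2}$. If $K$ is decreasing, then $P(\sup_KB_i>t)\le e^{-2t^2}$.*

**Proof.** Take $i=1$. By continuity it suffices to consider finitely many points with positive first coordinates. Write $p=R(x)/x_1$ and $p'=R(x')/x_1'$. For $x_1'\le x_1$,

$$EB_1(x)B_1(x')=R(x_1',x_2\wedge x_2')-p'R(x_1',x_2). \tag{A.2}$$

The right-hand side does not depend on $x_1$. Hence the function-valued process $x_1\mapsto B_1(x_1,\cdot)$ has independent symmetric increments. Also, by (A.2), $B_1(1,\cdot)$ is a Brownian bridge evaluated at $R(1,\cdot)$. Lévy's reflection inequality now gives

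$$P\Big(\sup_{[0,1]^2}B_1>t\Big)\le2P\Big(\sup_{x_2}B_1(1,x_2)>t\Big)\le2e^{-2t^2}.$$

Next let $K$ be decreasing. By (A.2) the variance of $B_1(x)$ is $x_1p(1-p)$, so points with $p\in\{0,1\}$ may be discarded. Any two remaining points can be labelled so that $x_1'\le x_1$ and $x_2'\ge x_2$. Then $p'\ge p$, and

$$EB_1(x)B_1(x')=(1-p')R(x_1',x_2)\ge x_1'(1-p')\,p .$$

Let $\mathcal W$ be a standard Brownian motion, and put

$$\tau(x)=\frac p{x_1(1-p)},\qquad Q(x)=x_1(1-p)\,\mathcal W(\tau(x)).$$

Since $\tau(x)\le\tau(x')$, we have $EQ(x)Q(x')=x_1'(1-p')p$. So $Q$ has the same variances as $B_1$ and covariances that are no larger. Slepian's inequality [20] gives $P(\max B_1>t)\le P(\max Q>t)$.

Finally, $x_1(1-p)\{1+\tau(x)\}=x_1(1-p)+p\le1$. Thus $\max Q>t$ implies $\mathcal W(\tau)>t(1+\tau)$ for some $\tau\ge0$. By Doob's formula [7], this has probability $e^{-2t^2}$. □
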